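# Rotations Averaging Is Hard on Worst-Case Graphs, Even Under Small Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotations averaging is nonconvex, but it is widely expected to be tractable when the measurement errors are small and random. We show that the measurement graph alone can make it intractable. Suppose the errors are independent and identically distributed, with a bounded, nonconstant density that is a nonincreasing function of the rotation angle. For the geodesic, chordal and common robust costs, we prove that the expected optimal cost is NP-hard to approximate within some constant factor on bounded-degree expanders. If the noise can be sampled efficiently, no polynomial-time solver attains that factor unless NP ⊆ BPP. For small Gaussian or Langevin noise the factor is absolute, and hardness persists on $n$-camera trajectories with loop closures at noise level $n^{-\tau}$, for every rational $0<\tau<1/2$. It is also NP-hard to predict from the graph whether the global optimum will recover a given relative rotation almost exactly or miss it by almost 180°. All of these results rest on a subgraph whose cost, on average, repels two cameras from their true relative orientation.

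## 1 Introduction

In rotations averaging we are given noisy relative rotations on the edges of a graph, and we seek the vertex orientations that fit them best. The problem is a standard step in Structure from Motion and in robot mapping. Although its cost is nonconvex, modern solvers routinely find and certify global optima.

Wilson, Bindel and Snavely [1] asked what separates easy instances from hard ones. Their local convexity analysis identifies two factors, the noise and the graph. They also asked how much of the difficulty is due to the graph alone, and they proposed a spectral score for predicting the quality of a solution.

Worst-case complexity says little about this question. The usual reductions write a combinatorial problem into the measurements, which is something a sensor does not do. We therefore let an adversary choose only the graph. The measurements are then generated from true orientations with independent, identically distributed noise. No edge is weighted, and the cost may be exactly the negative log-likelihood.

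We prove three results about this model. They apply to isotropic noise satisfying a mild condition (Sect. 3) and to losses that are quadratic near zero (Sect. 4). The statements about solvers assume efficiently samplable noise and NP ⊄ BPP.

- At every fixed noise level, there is a constant $c>0$ such that no polynomial-time solver comes within a factor $1+c$ of the optimum. This holds on graphs of bounded degree whose algebraic connectivity is bounded below, with constants depending on the noise and the loss (Theorem 2).
- For Gaussian or Langevin noise, $c$ does not shrink as the noise vanishes. The noise level may be $n^{-0.49}$, and the graph may be one closed trajectory with at most one loop closure per camera (Theorem 3).
- Unless P = NP, no efficiently computable score can always predict from the graph whether the global optimum will be right about a given pair of cameras (Theorem 4).

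The common cause is statistical. There are graphs on which a relative rotation is easy to estimate, yet the maximum likelihood estimate of it is almost certainly wrong by nearly 180°. Copies of such a graph act as repulsive edges, and repulsive edges can encode graph coloring.

## 2 Related Work

Wilson et al. [1] give a sufficient condition for local convexity of the geodesic cost in terms of a graph Laplacian. Wilson and Bindel [2] improve it by a factor of $n$. For the chordal cost, Eriksson et al. [3] prove strong duality when the residuals are small compared with the connectivity. SE-Sync [4] and Shonan averaging [5] are exact below a noise threshold that depends on the instance. McRae and Boumal [6] prove exactness and a benign lifted landscape when the noise matrix has norm at most a constant times $\lambda_2/\sqrt n$; see Ling [7] for more recent landscape guarantees. Bandeira, Singer and Spielman [8] give an $O(d)$ approximation guarantee in terms of the spectral gap. Our results show that, unless NP ⊆ BPP, no efficient exact method has a noise threshold independent of the graph, even for random noise.

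Under random noise, much stronger guarantees are known on special graphs. These include tightness of the semidefinite relaxation for phases on complete graphs [9,10] and optimal estimation on random graphs [11]. Boumal et al. [12] express Cramér–Rao bounds on general graphs through the Laplacian pseudoinverse.

On the negative side, quadratic optimization over phases is NP-hard when the data are arbitrary [13]. For random data, evidence of hardness has come from statistical physics and low-degree polynomials, in multi-frequency models with weak signal [14,15]. We know of no earlier hardness result for rotations averaging under small independent noise.

Three ideas in our proofs are borrowed. Neyman and Scott [16] showed that a growing number of nuisance parameters can make maximum likelihood inconsistent, and our repulsive subgraph is an extreme case of this effect. Simulating an antiferromagnetic interaction with gadgets is a familiar strategy for spin systems, as in Sly [17]. The triangular prism that turns orthogonality constraints into colors goes back to Peeters [18].

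## 3 Representing Rotations and Noise

**Angles and Quaternions.** Write $|g|\in[0,\pi]$ for the angle of $g\in\mathrm{SO}(3)$. The geodesic distance $d(g,h)=|gh^\top|$ is invariant under left and right multiplication. Define

$$\omega(g)=\cos^2(|g|/2)=\tfrac14(1+\operatorname{tr}g).$$

This function is largest at the identity and vanishes exactly at the half turns. If $q_i,q_j$ are unit quaternions for $R_i,R_j$, then $\omega(R_iR_j^\top)=\langle q_i,q_j\rangle^2$.

**Characters.** Under the uniform (Haar) measure, the angle has density $(1-\cos\theta)/\pi$. The characters $\chi_l(\theta)=\sum_{k=-l}^{l}\cos k\theta$, for $l\ge0$, form an orthonormal basis for the square-integrable functions of the angle. In particular, $\chi_1=\operatorname{tr}$.

A random rotation $N$ is *isotropic* if its law is invariant under conjugation. In that case $N^\top$ has the same law as $N$. Its *multipliers* are $m_l=\mathbb E\chi_l(N)/(2l+1)$. Schur's lemma gives

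$$\mathbb E N=m_1I,\qquad \mathbb E\,\chi_l(N^\top g)=m_l\chi_l(g).$$

A product of $L$ independent copies of $N$ has multipliers $m_l^L$. If $N$ has a bounded density with respect to Haar measure, the squared $L^2$ norm of that density is $\sum_l(2l+1)^2m_l^2<\infty$.

**Admissible Noise.** An isotropic law $\nu$ is *admissible* if it has a bounded density and $m_1>|m_l|$ for all $l\ge2$. This implies $0<m_1<1$.

**Lemma 1.** *Every bounded density that is a nonincreasing function of the angle, other than the uniform density, is admissible.*

*Proof.* Let $u_l=\chi_l/(2l+1)$. From $\chi_l=\sin((l+\frac12)\theta)/\sin(\theta/2)$ we get $((1-\cos\theta)u_l')'=-l(l+1)(1-\cos\theta)u_l$. So for $l\ge1$, the Haar integral of $u_l$ over the ball $\{|g|<r\}$ is

$$\frac{1-\cos r}{\pi\, l(l+1)(2l+1)}\sum_{k=-l}^{l}k\sin kr .$$

For $l=1$ this equals $(1-\cos r)\sin r/(3\pi)$. For $l\ge2$ and $0<r<\pi$ it is strictly smaller in absolute value, because $|\sin kr|<k\sin r$ for $k\ge2$ and $\sum_{k=-l}^lk^2=l(l+1)(2l+1)/3$. The given density is a constant plus a nonzero positive mixture of indicators of such balls. The constant contributes nothing to $m_l$ for $l\ge1$. □

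The lemma covers the *Gaussian* density, proportional to $e^{-\theta^2/2\sigma^2}$, and the *Langevin* density, proportional to $e^{\cos\theta/\sigma^2}$, for every $\sigma>0$. It also covers their mixtures with uniform outliers.

## 4 Random Rotations Averaging Problems

**Problems.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices and true orientations $R_i^*$. The measurements are $\widetilde R_{ij}=N_{ij}R_i^*R_j^{*\top}$, where the $N_{ij}$ are independent with law $\nu$. We write $\lambda_2(G)$ for the algebraic connectivity, the second smallest eigenvalue of the graph Laplacian.

**Cost Function.** The cost of a solution is

$$\phi(R)=\sum_{(i,j)\in E}\rho\big(d(\widetilde R_{ij},R_iR_j^\top)\big),$$

and its minimum is the random variable $\mathrm{OPT}(G)$. A *loss* is an absolutely continuous function $\rho$ on $[0,\pi]$ such that, for some constant $C$,

$$\rho(\theta)/\theta^2\to1\ \text{ as }\theta\to0,\qquad 0\le\rho'(\theta)\le C\theta\ \text{ almost everywhere.}$$

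Examples are the geodesic loss $\theta^2$ of [1] and the chordal loss $2-2\cos\theta$. After scaling, so are the Huber, Cauchy, Geman–McClure and truncated quadratic losses. If $\nu$ has density proportional to $e^{-\rho/2\sigma^2}$, then $\nu$ is admissible and minimizing $\phi$ is maximum likelihood estimation.

**Gauge.** Substituting $R_i=R_i^*R_i'$ gives a problem whose true orientations are all $I$ and whose noise is conjugated. By isotropy the noise law is unchanged, so the proofs take $R_i^*=I$. The error of a solution on a pair of cameras is

$$\mathrm{err}(s,t)=d(R_sR_t^\top,R_s^*R_t^{*\top}),$$

which does not depend on the global rotation.

**Solvers.** A *solver* is a randomized polynomial-time algorithm that reads $G$ and binary digits of the measurements, and returns rotations. It may also be told the true orientations. It *achieves ratio $1+c$* on a class of graphs if there is a polynomial $P$ such that, for every graph in the class, its output has cost at most $(1+c)\mathrm{OPT}(G)$ with probability at least $1/P(n)$. The probability is over the noise and the solver's coins.

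We call $\nu$ *samplable* if the first $p$ digits of a sample can be generated in time polynomial in $p$, with total variation error at most $1/p$. Rejection sampling does this for the Gaussian and Langevin laws used below, with overhead polynomial in $1/\sigma$.

**Gadgets.** A *gadget* is a finite connected simple graph with two distinct nonadjacent terminals $s,t$. We require all degrees to be even, which is needed only for Theorem 3. The *profile* of a gadget is the random continuous function

$$F(g)=\min\{\phi(R): R_sR_t^\top=g\}.$$

It takes values in $[0,\rho(\pi)|E|]$. When gadgets are joined only at their terminals, their profiles are independent. Minimizing over their interior vertices then leaves the sum of the profiles.

## 5 Hardness Theorems for Rotations Averaging

We begin with a single gadget. Every measurement in it is centered on the truth, so one would expect its profile to be smallest near $g=I$. The opposite can happen.

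**Theorem 1.** *Let $\nu$ be admissible and let $\rho$ be a loss. For every $\zeta>0$ there are a gadget with profile $F$ and constants $\alpha>0$ and $\beta$ such that*

$$\mathbb E\sup_{g}\,\big|\alpha F(g)+\beta-\omega(g)\big|\le\zeta. \tag{1}$$

*The gadget can be chosen with $\alpha$ as small as desired.*

The proof is in Appendix A.

**Some Intuition.** A long path carries almost no information about its endpoints, but its profile still prefers one relative rotation. The sum of many such profiles has a deep minimum at a nearly uniform location. We call such a bundle a *lock*, because it holds two cameras firmly at a meaningless relative rotation. With many more paths of the same length, the faint signal outweighs the fluctuations. The bundle is then a *spring* that pulls toward the truth.

Place springs along a chain $y_0,y_1,y_2,y_3$, and locks on the overlapping pairs $y_0y_2$ and $y_1y_3$. The locks impose random rotations $U$ and $V$. The middle spring settles at a rotation $z$ drawn slightly toward both, and the rotation across the whole chain is $Uz^\top V$. A second-order calculation shows that this product is negatively correlated with the truth. Parallel copies amplify the bias until it dominates.

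**From Gadgets to Graphs.** Let $Q$ be a loopless multigraph with $M$ edges, and put

$$H_Q(R)=\sum_{(i,j)\in E(Q)}\omega(R_iR_j^\top).$$

Replace every edge of $Q$ by a copy of the gadget. Let $\phi_Q(R)$ be the cost of the resulting graph, minimized over the interior vertices. The suprema in (1) for different copies are independent and bounded. By Hoeffding's inequality,

$$\sup_R\big|\alpha\phi_Q(R)+\beta M-H_Q(R)\big|\le2\zeta M \tag{2}$$

with probability $1-e^{-\Omega(M)}$. The expectation of the left side is at most $\zeta M$. A random problem can therefore imitate a deterministic one, which leads to our main result.

**Theorem 2.** *Let $\nu$ be admissible and let $\rho$ be a loss. There are constants $c,\lambda,\Delta>0$, depending only on $\nu$ and $\rho$, such that the following hold on the class of graphs with maximum degree at most $\Delta$ and $\lambda_2(G)\ge\lambda$.*

*(a) It is NP-hard to approximate $\mathbb E\,\mathrm{OPT}(G)$ within a factor $1+c$.*

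*(b) If $\nu$ is samplable, no solver achieves ratio $1+c$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix B.

## 6 Consequences and Applications

**Interpretation of Theorem 2.** Without noise, these instances are solved by propagating along a spanning tree. Any admissible noise makes them hard, and knowing the true orientations does not help. There is no conflict with the sufficient conditions in [1–6], because our connectivity bound $\lambda$ depends on the noise.

**Vanishing Noise.** One might hope that the gap $c$ disappears with the noise, or that it depends on vertices of large degree. Neither is so. Call a graph a *trajectory graph* if it consists of a Hamiltonian cycle and a matching. These represent the odometry and the loop closures of a moving camera.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\rho$ be a loss, and let the noise be Gaussian or Langevin with parameter $\sigma$. Suppose that either*

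- *$\sigma$ is a fixed positive rational below a threshold $\sigma_0(\rho)>0$, or*
- *$\sigma=n^{-\tau}$ for a fixed rational $0<\tau<1/2$.*

*Then no solver achieves ratio $1+c$ on trajectory graphs with $\lambda_2\ge c\sigma^4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix C.

**Predicting Accuracy from the Graph.** Wilson et al. [1] found that $\lambda_2/n$ tracks solution error on real datasets. It is natural to look for a better score that is reliable on every graph. For the error of the global optimum on a specified pair of cameras, no efficient score of this kind exists unless P = NP.

**Theorem 4.** *Let $\nu$ be admissible, let $\rho$ be a loss, and fix $0<\varepsilon<1$. Given a graph $G$ and vertices $s,t$, it is NP-hard to distinguish the following cases.*

*(i) With probability at least $1-\varepsilon$, every global minimizer has $\mathrm{err}(s,t)<\varepsilon$.*

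*(ii) With probability at least $1-\varepsilon$, every global minimizer has $\mathrm{err}(s,t)>\pi-\varepsilon$.*

*This holds even for instances in which averaging along edge-disjoint paths estimates $R_s^*R_t^{*\top}$ within $\varepsilon$, with probability at least $1-\varepsilon$.*

*Proof.* We use the gap coloring problem, its constant $\gamma$, and the multigraph $Q(\cdot)$ from Appendix B. Let $J$ be an instance with $m$ edges. Taking disjoint copies, we may assume that $m$ is large.

Form a graph $J'$ by adding two vertices $p,p'$ and replacing each edge $uv$ as follows. For each $o\in\{p,p'\}$, add a triangle on $o$ and two new vertices. Join one new vertex to $u$ and the other to $v$. The ten new edges form a connected graph $J'_{uv}$. If $u,v$ have different colors, every choice of colors for $p,p'$ extends to a proper 3-coloring of $J'_{uv}$. If $u,v$ have the same color, an extension exists exactly when $p$ and $p'$ both have that color.

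Let $s=x_1^p$ and $t=x_1^{p'}$ in $Q(J')$. Consider the configurations of $Q(J'_{uv})$ in which $u$ and $v$ share a nearest color and $d(R_s,R_t)\ge\varepsilon$. They form a compact set. By Lemma 6, zero energy would force $R_s=R_t$, so the energy on this set is at least a constant $\delta_1>0$. Now assign each vertex of $J$ a nearest color. If $J$ is a no-instance, we obtain

$$d(R_s,R_t)\ge\varepsilon\quad\Longrightarrow\quad H_{Q(J')}(R)\ge\delta_1\gamma m. \tag{3}$$

Let $Q$ be $Q(J')$ with $r=\lfloor\delta_1\gamma m/2\rfloor$ extra edges between $s$ and $t$. It has $M=610m+r$ edges. Choose a constant $\zeta$ such that $4\zeta M<r\sin^2(\varepsilon/2)$ for all large $m$, and obtain $G$ by substituting the gadget of Theorem 1. On the event (2), every global minimizer satisfies

$$H_Q(R)<\min H_Q+r\sin^2(\varepsilon/2).$$

If $J$ is 3-colorable, we can color $J'$ with $p,p'$ different, so $\min H_Q=0$. Hence $\omega(R_sR_t^\top)<\sin^2(\varepsilon/2)$, which is case (ii).

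If $J$ is a no-instance, give $p,p'$ and all vertices of $J$ the same color. This extends to a proper coloring of $J'$, so $\min H_Q\le r$. Every global minimizer then has $H_Q<2r\le\delta_1\gamma m$, and (3) gives case (i).

Finally, the $r$ extra gadgets contain edge-disjoint paths from $s$ to $t$ of one constant length $\ell$. The products of the measurements along these paths are independent, with mean $m_1^\ell R_s^*R_t^{*\top}$. Since $m_1>0$, their average, projected onto $\mathrm{SO}(3)$, converges in probability to the truth as $m\to\infty$. □

The existence of graphs in case (ii) needs no complexity assumption. On them, the effective resistance between $s$ and $t$ is at most $\ell/r$, which tends to zero. Correctly specified maximum likelihood is nevertheless almost maximally wrong.

**Applications to Solver Design.** In these examples a global solver is less accurate than an estimator that discards most of the data. The damage comes from many long, uninformative paths that together act as a strong constraint. This suggests a statistical reason, in addition to the computational one in [1], for solving reliable subproblems first.

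## 7 Summary and Conclusions

**Future Work.** Our gadgets come from limiting arguments, and we have not estimated their size or the constant $c$. The graphs are designed to be hard, and we make no claim about typical photo collections. They also contain paths along which the accumulated noise is nearly uniform, so the results do not address graphs on which every camera is accurately determined. We do not prove that the exponent $1/2$ in Theorem 3 is optimal, and we do not treat losses with a corner at zero, such as $L_1$.

**Conclusion.** Under the standard isotropic noise models, graph structure alone can make rotations averaging hard. A suitable graph turns small, unbiased errors into a repulsion between cameras. This makes the global optimum hard to approximate and its accuracy hard to predict.

## Appendix A: Proof of Theorem 1

We analyze paths, then bundles of paths, and then assemble the gadget. Norms and limits of functions are uniform unless stated otherwise. We use the law of large numbers in $C(\mathrm{SO}(3))$: averages of bounded i.i.d. random continuous functions converge to their mean in expected norm.

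**Paths.** Define

$$\rho_L(\theta)=\min\Big\{\sum_{k=1}^L\rho(\theta_k):\ \theta_k\ge0,\ \sum_k\theta_k=\theta\Big\},\qquad \psi_L=L\rho_L .$$

**Lemma 2.** *A path of $L$ edges has profile $\rho_L(d(N,g))$, where $N$ is the product of its measurements. The functions $\psi_L$ are uniformly Lipschitz and converge to $\theta^2$. For admissible noise, the law of $N$ is within $O(m_1^L)$ of Haar measure in total variation, and*

$$\mathbb E\,\rho_L(d(N,g))=\mathrm{const}_L-\kappa_L\big(\operatorname{tr}g+o(1)\big) \tag{4}$$

*as $L\to\infty$, with $\kappa_L>0$ for large $L$.*

*Proof.* Let $N=N_1\cdots N_L$ and $\theta=d(N,g)$. By bi-invariance and the triangle inequality, the residual angles sum to at least $\theta$. Since $\rho$ is nondecreasing, the cost is at least $\rho_L(\theta)$. Conversely, write $g=\exp(\theta[w]_\times)N$ with $w$ a unit vector. Any splitting of $\theta$ is attained by

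$$R_0R_k^\top=\exp\big((\theta_1+\dots+\theta_k)[w]_\times\big)N_1\cdots N_k.$$

Equal splitting gives $\psi_L(\theta)\le\theta^2+o(1)$. In an optimal splitting, each $\rho(\theta_k)$ is therefore $O(1/L)$, so $\max_k\theta_k\to0$. Cauchy–Schwarz then gives $\psi_L(\theta)\ge(1-o(1))\theta^2$. Adding $h/L$ to each part of an optimal splitting shows that $0\le\psi_L(\theta+h)-\psi_L(\theta)\le C\pi h$.

The squared $L^2$ distance between the density of $N$ and $1$ is $\sum_{l\ge1}(2l+1)^2m_l^{2L}=O(m_1^{2L})$. This proves the total variation bound.

Expand $\psi_L=\sum_l a_{l,L}\chi_l$ in $L^2$. Then

$$\mathbb E\,\psi_L(d(N,g))=\sum_l a_{l,L}\,m_l^L\,\chi_l(g).$$

Since $|\chi_l|\le2l+1$, the terms with $l\ge2$ contribute at most

$$m_1^L\,\|\psi_L\|_{L^2}\Big(\sum_{l\ge2}(2l+1)^2(m_l/m_1)^{2L}\Big)^{1/2}.$$

This is $o(m_1^L)$ by dominated convergence. Moreover,

$$a_{1,L}\to\frac1\pi\int_0^\pi\theta^2(\cos\theta-\cos2\theta)\,d\theta=-\frac52 .$$

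So (4) holds with $\kappa_L=-a_{1,L}m_1^L/L$. □

**Springs.** By (4) and the law of large numbers, we can choose even integers $K_L$ growing so quickly that the following holds. The numbers $W_L=K_L\kappa_L$ tend to infinity. For each fixed integer $b\ge1$, the profile $A$ of $bK_L$ parallel paths of length $L$ satisfies

$$(A-\mathrm{const}_{L,b})/W_L\to-b\operatorname{tr}\quad\text{in probability.} \tag{5}$$

We call this bundle a spring of strength $b$.

**Locks.** For even $L$, a lock consists of $L^4$ parallel paths of length $L$.

**Lemma 3.** *The profile of a lock is $\mathrm{const}_L+LZ_L$, where $Z_L$ converges in law in $C(\mathrm{SO}(3))$ to a process $Z$. Almost surely $Z$ has a unique minimizer, and this minimizer is Haar distributed.*

*Proof.* Let $N^{(k)}$ be the product along the $k$th path. By Lemma 2 we may take

$$Z_L(g)=L^{-2}\sum_{k=1}^{L^4}\big(\psi_L(d(N^{(k)},g))-a_{0,L}\big).$$

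Replacing all the $N^{(k)}$ by Haar rotations changes the law by $O(L^4m_1^L)=o(1)$ in total variation. The summands are then independent, centered, uniformly bounded and uniformly Lipschitz. Their covariances converge because $\psi_L\to\theta^2$. The central limit theorem gives Gaussian finite-dimensional limits.

We also have $\mathbb E|Z_L(g)-Z_L(g')|^4=O(d(g,g')^4)$. Since $4>\dim\mathrm{SO}(3)$, Kolmogorov's criterion gives tightness. The limit $Z$ is a continuous Gaussian process, and for $g\ne g'$,

$$\operatorname{Var}\big(Z(g)-Z(g')\big)=\int\big(d(x,g)^2-d(x,g')^2\big)^2dx>0 .$$

A continuous Gaussian process on a compact metric space, all of whose increments have positive variance, almost surely has a unique minimizer [19, Lemma 2.6]. The law of $Z$ is invariant under left translation, so the minimizer is Haar distributed. □

The next lemma lets us replace a stiff part of a gadget by a rigid one.

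**Lemma 4.** *Let $\Omega$ be a compact metric space. Suppose that $\Phi_k\to\Phi$ in $C(\Omega)$, that $\Phi$ has a unique minimizer $x^*$, and that $w_k\to\infty$ with $w_k>0$. For continuous $\Psi$ on $\Omega\times\mathrm{SO}(3)$, the functions*

$$D_k(g)=\min_x\big[w_k(\Phi_k(x)-\min\Phi_k)+\Psi(x,g)\big]$$

*satisfy $\|D_k\|\le\|\Psi\|$ and $D_k\to\Psi(x^*,\cdot)$.*

*Proof.* Let $x_k$ minimize $\Phi_k$, and let $x_{k,g}$ attain $D_k(g)$. Then

$$\Psi(x_{k,g},g)\le D_k(g)\le\Psi(x_k,g).$$

At both points, $\Phi_k$ is within $2\|\Psi\|/w_k$ of its minimum. By compactness and uniqueness, both points tend to $x^*$, uniformly in $g$. Uniform continuity of $\Psi$ completes the proof. □

**The Change of Sign.** The repulsion comes from the following calculation.

**Lemma 5.** *Let $U,V$ be independent Haar rotations and let $b\ge3$. The function $z\mapsto\operatorname{tr}\big(z^\top(bI+U+V)\big)$ has a unique maximizer $z_*$ on $\mathrm{SO}(3)$. For sufficiently large $b$, the rotation $X=Uz_*^\top V$ satisfies $\mathbb EX=-\mu I$ with $\mu>0$.*

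*Proof.* Put $S=U+V$. Since $\|S\|_{\rm op}\le2<b$, the matrix $Y=I+S/b$ has positive determinant. The unique maximizer is its polar factor $Y(Y^\top Y)^{-1/2}$. Expanding gives, uniformly in $U$ and $V$,

$$z_*=I+\frac{S-S^\top}{2b}+\frac{-S^2-SS^\top-S^\top S+3(S^\top)^2}{8b^2}+O(b^{-3}).$$

For a matrix $B$ depending on $U,V$, write $\mathcal T(B)=\mathbb E\operatorname{tr}(U^\top V^\top B)$. Then $\mathbb E\operatorname{tr}X=\mathcal T(z_*)$. Because $\mathbb EU=\mathbb EV=0$, only terms containing both $U$ and $V$ contribute.

Schur orthogonality gives $\mathbb E\,U_{ij}U_{kl}=\delta_{ik}\delta_{jl}/3$. For a fixed matrix $B$, it follows that

$$\mathbb E\,U^\top BU=\tfrac13(\operatorname{tr}B)I,\qquad \mathbb E\,U^\top BU^\top=\tfrac13B^\top.$$

It also follows that $\mathbb E(\operatorname{tr}V)^2=\mathbb E\operatorname{tr}(V^2)=1$. The mixed terms are therefore:

| Term | Mixed words | Values of $\mathcal T$ | Sum |
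|---|---|---|---|
| $S^2$ | $UV,\ VU$ | $1/3,\ 3$ | $10/3$ |
| $SS^\top$ | $UV^\top,\ VU^\top$ | $1/3,\ 1$ | $4/3$ |
| $S^\top S$ | $U^\top V,\ V^\top U$ | $1/3,\ 1$ | $4/3$ |
| $(S^\top)^2$ | $U^\top V^\top,\ V^\top U^\top$ | $1,\ 1/3$ | $4/3$ |

Consequently,

$$\mathbb E\operatorname{tr}X=\frac{-\frac{10}3-\frac43-\frac43+4}{8b^2}+O(b^{-3})=-\frac1{4b^2}+O(b^{-3}).$$

Conjugating $U$ and $V$ by the same rotation conjugates $X$. So $X$ is isotropic, and $\mathbb EX$ is a multiple of $I$. □

**Assembly.** Fix an integer $b$ as in Lemma 5. Take vertices $s=y_0,y_1,y_2,y_3,t$ and join them as follows.

| Pairs | Connection | Profiles |
|---|---|---|
| $y_0y_1,\ y_1y_2,\ y_2y_3$ | springs of length $L$ and strengths $1,b,1$ | $A_1,A_2,A_3$ |
| $y_0y_2,\ y_1y_3$ | locks of length $L'$ | $B_1,B_2$ |
| $y_3t$ | two parallel paths of length $T$ | $P$ |

For lengths at least two, this graph is a gadget. Given $R_sR_t^\top=g$, the three rotations

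$$u=R_{y_0}R_{y_2}^\top,\qquad z=R_{y_1}R_{y_2}^\top,\qquad v=R_{y_1}R_{y_3}^\top$$

range freely. The profile is thus

$$F(g)=\min_{u,z,v}\Big[B_1(u)+B_2(v)+A_1(uz^\top)+A_2(z)+A_3(z^\top v)+P\big((uz^\top v)^\top g\big)\Big].$$

Let $\mathcal C$ be the uniform closure of the functions $\alpha\,\mathbb EF+\beta$, over all gadgets, all $\alpha>0$ and all real $\beta$. It is closed under positive scaling and under adding constants. We show that $\omega\in\mathcal C$ by taking three limits in turn.

*First, let $L'\to\infty$ with $L,T$ fixed.* By Lemma 3 and Skorokhod's representation theorem, we may assume that the two normalized lock processes converge almost surely. They remain independent of each other and of the other profiles. Apply Lemma 4 with $x=(u,v)$, taking $\Psi$ to be the minimum over $z$ of the last four terms. This $\Psi$ has a deterministic bound, and the subtracted minimum does not depend on $g$. Bounded convergence shows that $\mathcal C$ contains

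$$g\mapsto\mathbb E\min_z\Big[A_1(Uz^\top)+A_2(z)+A_3(z^\top V)+P\big((Uz^\top V)^\top g\big)\Big].$$

Here $U,V$ are independent Haar rotations, independent of the remaining profiles.

*Second, let $L\to\infty$ with $T$ fixed.* Subtract the constants in (5) from the three spring terms and divide by $W_L$. Their sum converges in probability to $-\operatorname{tr}(z^\top(bI+U+V))$, uniformly in $z$. Along a subsequence the convergence is almost sure. Lemmas 4 and 5, with bounded convergence, show that $\mathcal C$ contains

$$g\mapsto\mathbb E\,P(X^\top g),$$

where $X$ is independent of $P$.

*Third, let $T\to\infty$.* By (4) and Lemma 5,

$$\mathbb E\,P(X^\top g)=\mathrm{const}_T+2\kappa_T\big(\mu\operatorname{tr}g+o(1)\big).$$

Since $\kappa_T\mu>0$, we conclude that $\operatorname{tr}\in\mathcal C$, and hence $\omega\in\mathcal C$.

Choose a gadget with $\|\alpha_0\mathbb EF+\beta-\omega\|\le\zeta/2$. Join $K$ copies of it in parallel and put $\alpha=\alpha_0/K$. By the law of large numbers, (1) holds for all sufficiently large $K$. □

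## Appendix B: Proof of Theorem 2

We use two published results.

- *Gap coloring* [20]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs (yes-instances) from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic (no-instances).
- *Expanders* (see [21, Lemma 2.1], combined with Cheeger's inequality). There are constants $d_0,\lambda_0>0$ such that, on any number of vertices, a multigraph with maximum degree at most $d_0$ and $\lambda_2\ge\lambda_0$ can be constructed in polynomial time. We discard its loops.

**Encoding Colors.** For a graph $J$ without isolated vertices, define a multigraph $Q(J)$ as follows. Each vertex $v$ of $J$ has a block of ten vertices. These are an apex $e_0^v$ and three layers $(e_a^v)$, $(f_a^v)$, $(x_a^v)$, indexed by $a\in\{1,2,3\}$. The block has 24 edges: a triangle on each layer, nine edges from the apex to the layers, and the edges $e_a^vf_a^v$ and $f_a^vx_a^v$.

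Each edge $uv$ of $J$ contributes 61 edges to $Q(J)$:

- one copy of the block edges at $u$, and one copy at $v$;
- the twelve edges $e_a^ue_{a'}^v$ with $a\ne a'$ in $\{0,1,2,3\}$;
- the edge $x_1^ux_1^v$.

Write $H_{uv}$ for their total energy, so that $H_{Q(J)}=\sum_{uv}H_{uv}$. We identify each vertex with its unit quaternion, up to sign. A *nearest color* of $v$ is an index $a\in\{1,2,3\}$ maximizing $|\langle x_1^v,e_a^v\rangle|$.

**Lemma 6.** *If $H_{uv}=0$, the blocks of $u$ and $v$ have the same orthonormal frame $e_0,\dots,e_3$ up to signs. Moreover, $x_1^u=\pm e_a$ and $x_1^v=\pm e_{a'}$ for distinct $a,a'\in\{1,2,3\}$. Conversely, every proper 3-coloring of $J$ is realized in this way by a configuration with a common frame and $H_{Q(J)}=0$.*

*Proof.* An edge has zero energy exactly when its two quaternions are orthogonal. Each layer is therefore an orthonormal basis of the orthogonal complement of its apex. The change of basis between consecutive layers is a $3\times3$ orthogonal matrix with zero diagonal.

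Any two rows of this matrix can both be nonzero in only one column. Orthogonality then makes their supports disjoint, so the matrix is a signed permutation. It has no fixed point, so it is a cyclic shift by $\pm1$. Two such shifts can give any of the three cyclic shifts. Thus $x_1^v$ is one of $\pm e_1^v,\pm e_2^v,\pm e_3^v$, and each choice is possible.

The twelve cross edges force $e_a^u=\pm e_a^v$ for every $a$, and the last edge forces different colors. For the converse, use one frame in all blocks and choose the shifts to match the coloring. □

The configurations in which $u$ and $v$ share a nearest color form a compact set. By Lemma 6, $H_{uv}$ is at least a constant $\delta_0>0$ on this set. Let $J$ be a gap coloring instance, $Q=Q(J)$ and $M=61|E(J)|$. With $\zeta=\delta_0\gamma/(7\cdot61)$, we have

$$\min H_Q=0\ \text{ for yes-instances},\qquad \min H_Q\ge7\zeta M\ \text{ for no-instances}.$$

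**The Hard Graph.** Take a gadget from Theorem 1 with this $\zeta$ and with $4d_0\rho(\pi)\alpha\le\zeta$. Substitute it for every edge of $Q$. Also place an expander on $V(Q)$, replacing each expander edge by two parallel paths of length two. Call the result $G$.

The gadget is fixed, so $G$ is constructed in deterministic polynomial time. It is simple and connected, it has $\Theta(M)$ edges, and its degrees are even and bounded.

Since $|V(Q)|\le M$, the expander paths add between $0$ and $\zeta M$ to $\alpha\phi$. By (2),

$$\big|\alpha\,\mathrm{OPT}(G)+\beta M-\min H_Q\big|\le3\zeta M,$$

both in expectation and with probability $1-e^{-\Omega(M)}$. Put $a_-=(3\zeta-\beta)/\alpha$ and $a_+=(4\zeta-\beta)/\alpha$. Evaluating (1) at a half turn and using $F\ge0$ gives $\beta\le\zeta$, so $0<a_-<a_+$. In the same two senses,

$$\mathrm{OPT}(G)\le a_-M\ \text{ for yes-instances},\qquad \mathrm{OPT}(G)\ge a_+M\ \text{ for no-instances}. \tag{6}$$

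**Connectivity.** We use the following estimate here and in Appendix C.

**Lemma 7.** *Let $G_0$ be a connected multigraph on a subset of $V(G)$. Suppose $V(G)$ is covered by connected subgraphs of $G$, called pieces, each having at most $S$ vertices and containing a vertex of $G_0$. Suppose that each vertex lies in at most $D$ pieces, and that each edge of $G_0$ has its own piece containing both its ends. Then*

$$\lambda_2(G)^{-1}\le2S^2D\big(1+D/\lambda_2(G_0)\big).$$

*Proof.* For $x\in\mathbb R^{V(G)}$, let $\mathcal E=\sum_{ij\in E(G)}(x_i-x_j)^2$, and let $\mathcal E_\Pi$ be the same sum within a piece $\Pi$. Then $\sum_\Pi\mathcal E_\Pi\le D\mathcal E$. Any two vertices $i,j$ of $\Pi$ satisfy $(x_i-x_j)^2\le S\mathcal E_\Pi$.

Let $\bar x$ be the mean of $x$ over $V(G_0)$. It follows that $\sum_{i\in V(G_0)}(x_i-\bar x)^2\le SD\mathcal E/\lambda_2(G_0)$. Comparing each vertex with a vertex of $G_0$ in its piece gives

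$$\sum_{i\in V(G)}(x_i-\bar x)^2\le2S^2D\mathcal E+2SD\sum_{i\in V(G_0)}(x_i-\bar x)^2 .$$

The variational characterization of $\lambda_2$ now gives the claim. □

Take $G_0$ to be the expander. Take the pieces to be the gadget copies and the pairs of expander paths. Lemma 7 bounds $\lambda_2(G)$ below by a constant. Choose $c>0$ with $(1+c)^2a_-<a_+$. The expectation form of (6) proves part (a).

**Solvers.** Suppose a solver achieves ratio $1+c$ with probability at least $1/P(n)$. Given $J$, construct $G$ and run the solver $20P(n)$ times, with fresh noise each time. Accept if some output has cost below $a_0M$, where $a_0$ is a fixed rational strictly between $(1+c)a_-$ and $a_+$.

An approximate evaluation of the cost suffices for this test. Angles can be computed to inverse polynomial accuracy. The function $\rho(\theta)/\theta^2$ is continuous and positive on $[0,\pi]$, so a fixed table gives it to any required constant relative accuracy.

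For a large yes-instance, each run accepts with probability at least $1/P(n)-e^{-\Omega(M)}$. For a no-instance, the probability that any run accepts is at most $20P(n)e^{-\Omega(M)}$. Samplability lets us simulate all the runs in polynomial time, with total variation error below $1/100$. Gap coloring is therefore in BPP, which proves part (b). □

## Appendix C: Proof of Theorem 3

We transfer the gap (6) from one reference problem. Throughout, $o(1)$ refers to $\sigma\to0$ with $L\sigma^2\to1$, and is uniform in the coloring instance.

**The Reference Problem.** For both noise families, $\mathbb E|N|^2=(3+o(1))\sigma^2$ and $\mathbb E|N|^4=O(\sigma^4)$. Since

$$\frac{\chi_l(\theta)}{2l+1}=1-\frac{l(l+1)}6\theta^2+O_l(\theta^4),$$

the multipliers of a product of $L$ samples converge to $e^{-l(l+1)/2}$. These are the multipliers of a heat kernel $\nu_0$, which is admissible. By the Peter–Weyl theorem the product converges in law to $\nu_0$. As $\mathrm{SO}(3)$ is compact, the product can be coupled to a sample from $\nu_0$ at expected distance $o(1)$.

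Let $G$ be the graph of Appendix B for the noise $\nu_0$ and the loss $\theta^2$. Write $\mathrm{OPT}_0$ for its optimum and $m=\Theta(M)$ for its number of edges. Its degree bound $\Delta$, its connectivity bound, and $a_\pm$ are absolute constants.

**The Trajectory.** Replace each edge of $G$ by a separate *long path* of $L$ edges, and call the ends of these paths *ports*. Each vertex $v$ of $G$ then has $\deg v$ ports.

Since $G$ is connected with even degrees, it has an Euler circuit. List the ports of $v$ visit by visit, with each arrival followed by its departure. Join consecutive ports in this list by *short edges*. Call the resulting graph $G_L$.

The long paths and the short edges from arrivals to departures form a Hamiltonian cycle. The other short edges form a matching. So $G_L$ is a trajectory graph with $n=m(L+1)$ vertices.

Identify each vertex of $G$ with its first port. For each edge $uv$, take as a piece its long path together with all ports and short edges at $u$ and $v$. Lemma 7 gives $\lambda_2(G_L)=\Omega(L^{-2})=\Omega(\sigma^4)$, with an absolute constant.

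**Comparing the Optima.** Let $N_e$ be the product of the measurements on the long path for $e$. Couple it to the reference measurement $N_e^0$ as above, independently for each $e$. For a short edge $k$, let $\xi_k$ be its noise angle and $\theta_k$ its residual angle. After minimizing over the interiors of the long paths, Lemma 2 gives

$$L\phi=\sum_{e=uv}\psi_L\big(d(N_e,R_{u,e}R_{v,e}^\top)\big)+L\sum_{k}\rho(\theta_k), \tag{7}$$

where $R_{v,e}$ is the rotation at the port of $v$ belonging to $e$.

Let $R_v$ be the rotation at the first port of $v$. Every port of $v$ is within $\sum_{k\text{ at }v}(\theta_k+\xi_k)$ of $R_v$. The function $\theta^2$ is $2\pi$-Lipschitz on $[0,\pi]$. So the first sum in (7) differs from the reference cost of $(R_v)$ by at most

$$m\|\psi_L-\theta^2\|+2\pi\sum_ed(N_e,N_e^0)+2\pi\Delta\sum_k(\theta_k+\xi_k). \tag{8}$$

There are at most $2m$ short edges, and $\mathbb E\xi_k=O(\sigma)$. Apart from the terms $\theta_k$, the expectation of (8) is therefore $o(1)m$.

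The short edges form a forest, so every reference solution extends to the ports with all $\theta_k=0$. This proves

$$L\,\mathbb E\,\mathrm{OPT}(G_L)\le\mathbb E\,\mathrm{OPT}_0+o(1)m.$$

It also shows that $L\,\mathrm{OPT}(G_L)\le m\psi_L(\pi)$ always. Since $\rho(\theta)/\theta^2$ is bounded below, an optimal solution on $G_L$ has $\sum_k\theta_k^2=O(m/L)$. By Cauchy–Schwarz, $\sum_k\theta_k=O(m/\sqrt L)$. Applying (8) to that solution gives the reverse inequality. Hence

$$\big|L\,\mathbb E\,\mathrm{OPT}(G_L)-\mathbb E\,\mathrm{OPT}_0\big|\le o(1)m. \tag{9}$$

**Concentration.** Group the noise into at most $2m$ independent blocks: one for each long path, and one for the short edges at each vertex of $G$. Changing the noise on a long path changes one term of (7). A change to the short-edge measurements at $v$ can be absorbed by left-multiplying the port variables at $v$, which changes at most $\Delta$ long-path terms.

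Each block therefore affects $L\,\mathrm{OPT}(G_L)$ by at most $\Delta\psi_L(\pi)$. Put $\eta=(a_+-a_-)/4$. For sufficiently small $\sigma$, equations (6) and (9) and McDiarmid's inequality show that, with probability $1-e^{-\Omega(M)}$,

$$L\,\mathrm{OPT}(G_L)\le(a_-+\eta)M\ \text{ for yes-instances},$$

$$L\,\mathrm{OPT}(G_L)\ge(a_+-\eta)M\ \text{ for no-instances}.$$

The ratio of these thresholds is an absolute constant greater than one.

For fixed $\sigma$, take $L=\lceil\sigma^{-2}\rceil$. For $\sigma=n^{-\tau}$, take $L=\lceil m^{2\tau/(1-2\tau)}\rceil$. In the second case $\sigma\to0$ and

$$L\sigma^2=L\big(m(L+1)\big)^{-2\tau}\to1\quad\text{as }m\to\infty.$$

In both cases $n$ is polynomial in $m$. The argument for solvers at the end of Appendix B now applies, with an absolute constant $c$. □

## References

1. Wilson, K., Bindel, D., Snavely, N.: When is rotations averaging hard? In: ECCV, pp. 255–270 (2016)
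2. Wilson, K., Bindel, D.: On the distribution of minima in intrinsic-metric rotation averaging. In: CVPR (2020)
3. Eriksson, A., Olsson, C., Kahl, F., Chin, T.-J.: Rotation averaging and strong duality. In: CVPR (2018)
4. Rosen, D.M., Carlone, L., Bandeira, A.S., Leonard, J.J.: SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. Int. J. Robot. Res. **38** (2019)
5. Dellaert, F., Rosen, D.M., Wu, J., Mahony, R., Carlone, L.: Shonan rotation averaging: global optimality by surfing $SO(p)^n$. In: ECCV (2020)
6. McRae, A.D., Boumal, N.: Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optim. **34**(2), 1427–1454 (2024)
7. Ling, S.: Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292 (2026)
8. Bandeira, A.S., Singer, A., Spielman, D.A.: A Cheeger inequality for the graph connection Laplacian. SIAM J. Matrix Anal. Appl. **34**(4), 1611–1630 (2013)
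9. Bandeira, A.S., Boumal, N., Singer, A.: Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. Math. Program. **163**, 145–167 (2017)
10. Zhong, Y., Boumal, N.: Near-optimal bounds for phase synchronization. SIAM J. Optim. **28**(2), 989–1016 (2018)
11. Gao, C., Zhang, A.Y.: Optimal orthogonal group synchronization and rotation group synchronization. arXiv:2109.13491 (2021)
12. Boumal, N., Singer, A., Absil, P.-A., Blondel, V.D.: Cramér–Rao bounds for synchronization of rotations. Inf. Inference **3**(1), 1–39 (2014)
13. Zhang, S., Huang, Y.: Complex quadratic optimization and semidefinite programming. SIAM J. Optim. **16**(3), 871–890 (2006)
14. Perry, A., Wein, A.S., Bandeira, A.S., Moitra, A.: Message-passing algorithms for synchronization problems over compact groups. Commun. Pure Appl. Math. **71** (2018)
15. Li, Z.: Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522 (2026)
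16. Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica **16**(1), 1–32 (1948)
17. Sly, A.: Computational transition at the uniqueness threshold. In: FOCS (2010)
18. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16**(3), 417–431 (1996)
19. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. **18**(1), 191–219 (1990)
20. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. **32**(1), 172–195 (2002)
21. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
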